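# Learning in Matrix Games is Robustly Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Many machine learning systems are trained by letting simple algorithms play a game against each other. Andrade, Frongillo and Piliouras showed that one such algorithm, replicator dynamics, can imitate any dynamical system when both agents start at the same point of a special submanifold. One may still hope that this behaviour disappears if we change the algorithm, perturb the game, start elsewhere, or average over time. We show that it survives all four changes at once.

For every Lipschitz vector field and every accuracy, we construct an open set of two-player matrix games with the following property. The time-averaged play of any two mean-based learners, from any initial condition, follows the prescribed differential equation to that accuracy at all times after a transient. Mean-based learners include fictitious play, Multiplicative Weights Update, regret matching, and Follow-the-Regularized-Leader with its optimistic and bandit variants. The number of actions and the inverse radius of the open set are polynomial in the circuit complexity of the field, and we prove a matching converse.

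As applications, we obtain games in which the time averages of all deterministic regularized learners are chaotic. We also show that deciding whether learning converges in a matrix game is PSPACE-complete under the promise that the answer is robust to the choice of learner and to inverse-polynomial changes in the payoffs.

## 1. Introduction

When several learning agents share an environment, each one changes the problem that the others are trying to solve. Adversarial training, self-play and automated bidding all have this form, and in all of them training can fail to settle. There are four standard responses: switch to another optimizer, restart, adjust the losses slightly, or average the iterates.

Andrade, Frongillo and Piliouras (2021) gave a strong reason to expect such failures. They proved that replicator dynamics in a finite matrix game can approximate essentially any dynamical system. Their theorem does not, however, rule out any of the four responses. It concerns one continuous-time algorithm, run by both agents from a common starting point. That point must lie on a low-dimensional invariant manifold, and nothing is asserted about the long run off this manifold or in nearby games. Moreover, when a replicator orbit stays away from the boundary, as the embedded attractors do, its time average approaches the set of Nash equilibria (Hofbauer and Sigmund, 1998).

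There is also a structural reason to suspect that their phenomenon is fragile. Regularized learning by two separate agents preserves volume in the space of accumulated payoffs, and so it has no attractors in the interior of the strategy space (Flokas et al., 2020). This leads to our question: *Is arbitrarily complex behaviour a feature of one finely tuned learning process, or can a game force it on the standard learning algorithms all together?*

We show that a game can force it. Call a learner *mean-based* if, in the long run, it puts almost all of its weight on actions whose average past payoff is nearly the best.

**Informal Main Theorem.** *For every Lipschitz dynamical system and every accuracy, there is an open set of matrix games in which the average play of any two mean-based learners, from any initial condition, eventually obeys the system to that accuracy and does so forever. The size and the tolerances of these games can be polynomial exactly when the system has polynomial-size circuits.*

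"Obeys" means that a fixed linear image of the average play stays close to a curve whose velocity is within $\epsilon$ of the prescribed vector field. The game is chosen before the algorithms. The two agents may use different algorithms, step sizes and initial conditions, in discrete or continuous time, with exact or noisy feedback. Any starting point of the target system can be selected by an open set of initial conditions. With more actions, the same conclusions hold for day-to-day play.

The games are simple to describe. We take Rock-Paper-Scissors on a long odd cycle, split each action into many copies, and perturb the payoffs slightly. The cycle makes both agents divide their time evenly among the groups of copies. The perturbation makes each group act as one unit of a recurrent neural network.

We set up the model in §2 and state the main result in §3. In §4 we construct two particular games, one that forces chaos and one that makes convergence PSPACE-hard to decide. In §5 we discuss the consequences and the limits of the result. The remaining proofs are in Appendix A.

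### 1.1. Related Work

The closest earlier result is that of Andrade et al. (2021), which builds on Smale's (1976) theorem about competing species. Kozlov and Vakulenko (2013) realized structurally stable dynamics in Lotka-Volterra systems. Andrade et al. (2023) later proved that replicator dynamics is Turing complete on an invariant submanifold. Hirota (2026) constructed a game in which the basin of the unique equilibrium has noncomputable measure. Each of these results concerns one specific differential equation. For games with a continuum of actions, where reaction functions can be chosen freely, results of the "anything can happen" type are classical (Dana and Montrucchio, 1986; Corchón and Mas-Colell, 1996).

A second line of work relates time averages to best-response dynamics. This was done for replicator dynamics by Gaunersdorfer and Hofbauer (1995) and Hofbauer et al. (2009), for perturbed fictitious play by Benaïm et al. (2005) and Leslie and Collins (2006), and for regret matching by Viossat and Zapechelnyuk (2013). Our model of learning comes from these papers, and the name "mean-based" from Braverman et al. (2018). Best-response dynamics is known to have stable cycles (Shapley, 1964; Biggar and Papadimitriou, 2026), and it is chaotic in certain $3\times3$ games (van Strien and Sparrow, 2011). We are not aware of an earlier universality theorem for it in finite games.

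Our construction borrows from the proofs that Nash equilibria are hard to compute. A high-stakes zero-sum game is used there to let one player represent many agents (Goldberg and Papadimitriou, 2006). Averaging over shifted copies of a circuit is used to cope with unreliable comparisons (Daskalakis et al., 2009; Chen et al., 2009). Quadratic payoffs on a grid appear in Babichenko (2016). Those arguments analyse equilibria, whereas we have to control every trajectory. We also use two ideas from analog computation: recurrent networks can approximate flows (Funahashi and Nakamura, 1993), and a clock with two registers can iterate a map (Branicky, 1995).

PSPACE-hardness is known for sink equilibria of succinct games (Fabrikant and Papadimitriou, 2008), for path-following equilibrium algorithms (Goldberg et al., 2013), and for limit cycles of systems given by circuits (Papadimitriou and Vishnoi, 2016). Our hardness result concerns global convergence of learning in an explicitly given payoff matrix.

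## 2. Preliminaries

Throughout, $|\cdot|$ is the supremum norm, and distances between probability vectors are measured in $\ell^1$. The map $\sigma(y)=\min\{1,\max\{0,y\}\}$ is applied to vectors coordinatewise.

### 2.1. Game Theory

A *matrix game* is a pair $(A^1,A^2)$ of real $m\times m$ matrices. We write $\bar\jmath$ for the opponent of agent $j\in\{1,2\}$. If the opponent uses the mixed strategy $p\in\Delta^m$, then agent $j$ faces the payoff vector $A^jp$, whose largest entry we denote by $V^j(p)$. A single matrix $A$ stands for the symmetric game $(A,A)$.

A pair $p=(p^1,p^2)$ is a *$\gamma$-Nash equilibrium* if $p^j\cdot A^jp^{\bar\jmath}\ge V^j(p^{\bar\jmath})-\gamma$ for both $j$. For a distribution $\xi$ on pairs of actions, let $U^j(\xi)$ be the expected payoff of agent $j$. Define

$$\operatorname{Reg}(p)=\min_{\xi}\ \max_j\ \big(V^j(p^{\bar\jmath})-U^j(\xi)\big),$$

where $\xi$ ranges over distributions with marginals $p^1$ and $p^2$. If $p$ consists of the average strategies in a repeated game, then $\operatorname{Reg}(p)$ is at most the larger of the two average regrets. At a $\gamma$-Nash equilibrium it is at most $\gamma$. The function $\operatorname{Reg}$ is continuous, because a change in a marginal can be matched by an equally small change in $\xi$.

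### 2.2. Mean-Based Learning

Suppose agent $j$ uses $x^j_t\in\Delta^m$ in round $t\ge t_0$, and form the averages

$$p^j_{t+1}=(1-\alpha_t)p^j_t+\alpha_tx^j_t .$$

The choice $\alpha_t=1/(t+1)$ gives the usual time average, with $p^j_{t_0}$ acting as a prior of weight $t_0$. A constant $\alpha_t$ gives a discounted average.

If we hold $x_t^j$ for a duration $-\log(1-\alpha_t)$, the recursion is solved exactly by the equation $\dot p^j=x^j-p^j$. We call the resulting time variable $\tau$. It equals $\log(t/t_0)$ for the usual average and is linear in $t$ for a discounted one. Averages in continuous time satisfy the same equation.

**Definition 1.** A *play* consists of measurable functions $x^1,x^2:[0,\infty)\to\Delta^m$ and averages solving $\dot p^j=x^j-p^j$, with any initial values in $\Delta^m$. It has *slack* $\delta$ if

$$x^j(\tau)\cdot A^jp^{\bar\jmath}(\tau)\ \ge\ V^j(p^{\bar\jmath}(\tau))-\delta$$

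for both $j$ and almost every $\tau$. It is *mean-based* if, for every $\delta>0$, some tail of it has slack $\delta$. A *$(\delta,\gamma)$-play* is a play with slack $\delta$ and with $\operatorname{Reg}(p(\tau))\le\gamma$ for all $\tau$.

The slack condition constrains each agent separately, so different algorithms can be paired freely. With the usual average, the following algorithms produce mean-based plays.

- **Fictitious play** has slack $O(1/t)$, with any tie-breaking rule.
- **Follow-the-Regularized-Leader (FTRL)** chooses $x_t^j$ to maximize $\eta_t\,x\cdot(tA^jp^{\bar\jmath}_t+e_t)-\psi(x)$, for a bounded regularizer $\psi$. Its slack is $O(1/(t\eta_t)+(1+|e_t|)/t)$. This vanishes under our standing assumptions $t\eta_t\to\infty$ and $e_t=o(t)$. Examples are Multiplicative Weights Update, lazy gradient ascent and, in continuous time, replicator dynamics from any interior point.
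- **Variants of FTRL** are covered by the term $e_t$, which absorbs initial scores and optimistic predictions. By the martingale strong law, it almost surely absorbs the noise from sampling actions too. The same holds for importance-weighted bandit estimates with exploration rate $t^{-1/3}$.
- **Regret matching** (Hart and Mas-Colell, 2000), in its external-regret form, uses only actions with positive cumulative regret. We let it best respond if there are none. The largest cumulative regret is $O(\sqrt t)$, so its slack is $O(t^{-1/2})$.

For discounted averages with small $\alpha_t$, fictitious play and low-temperature logit response have small constant slack.

The regret condition in Definition 1 lets us obtain polynomial tolerances. It excludes no mean-based learner, by the following lemma, which is proved in Appendix A.1.

**Lemma 1.** *For every game and every $\gamma>0$ there is $\delta'>0$ such that each play with slack $\delta'$ satisfies $\operatorname{Reg}(p(\tau))\le e^{-\tau}\operatorname{Reg}(p(0))+\gamma$ for all $\tau$.*

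### 2.3. Dynamical Systems Theory

Let $X=[0,1]^d$. A *field* is an $L$-Lipschitz map $f:X\to[-1,1]^d$, with $L\ge1$, that points inwards. This means that $f_i(z)\ge0$ when $z_i=0$ and $f_i(z)\le0$ when $z_i=1$. We extend $f$ to $\mathbb R^d$ by $f(z)=f(\sigma(z))$, and we write $\Psi^s$ for its flow.

Working on a cube loses nothing. Given a Lipschitz system on any compact convex set, place the set inside $[1/3,2/3]^d$ and slow time so that $|f|\le1/3$. If $P$ is the Euclidean projection onto the set, then $f(Pz)+Pz-z$ is a field that extends the system.

An *$\epsilon$-solution* is an absolutely continuous curve $\zeta:[0,\infty)\to\mathbb R^d$ that stays within $\epsilon$ of $X$ and satisfies $|\dot\zeta-f(\zeta)|\le\epsilon$ almost everywhere. Grönwall's inequality gives

$$\big|\zeta(s+s')-\Psi^{s'}(\sigma(\zeta(s)))\big|\le2\epsilon e^{Ls'}\qquad\text{for all }s,s'\ge0.\tag{1}$$

Thus, for small $\epsilon$, an $\epsilon$-solution is close to a true orbit on every time window of a given length.

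To measure the complexity of $f$, let $N$ be the least power of two with $N\ge L/\epsilon$, and cut $X$ into $N^d$ equal closed cells. Consider Boolean circuits that take the index $n$ of a cell and output bits $o_{i\ell}$, representing the numbers

$$F_i(n)=-1+\sum_{\ell\ge1}2^{1-\ell}o_{i\ell}.$$

Let $S_f(\epsilon)$ be the least size of such a circuit with $|F(n)-f(z)|\le\epsilon$ for every cell $n$ and every $z$ in it. A lookup table shows that $S_f(\epsilon)$ is finite. For fields that can be evaluated in polynomial time, it is polynomial.

### 2.4. Recurrent Network Models

A *network* with $M$ units is given by $W\in\mathbb R^{M\times M}$ and $b\in\mathbb R^M$. It has *weight* $K\ge1$ if $|b_g|+\sum_{g'}|W_{gg'}|\le K$ for every unit $g$. In state $v$, the *target* of unit $g$ is $\sigma(Wv+b)_g$.

An agent's payoff vector depends only on its opponent. We therefore consider two copies of the network, each of which reads its inputs from the other. A *$\rho$-run* is a pair of absolutely continuous curves $v^1,v^2:[0,\infty)\to[-\rho,1+\rho]^M$ such that, almost everywhere,

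$$\big|\dot v^j+v^j-\sigma(Wv^{\bar\jmath}+b)\big|\le\rho,\qquad j=1,2.\tag{2}$$

## 3. Main Result: Universality of Mean-Based Learning in Matrix Games

We first say what it means for a game to impose a dynamical system on its players.

**Definition 2.** A symmetric game $A\in[-1,1]^{m\times m}$ *$\epsilon$-simulates* a field $f$ if there are a speed $h>0$, a delay $\tau_0\ge0$, tolerances $0<\delta\le\gamma/8$, a linear map $\pi:\mathbb R^m\to\mathbb R^d$ and an affine map $\iota:X\to\Delta^m$ with the following properties.

1. For every $z\in X$, we have $\pi\iota(z)=z$, and $(\iota(z),\iota(z))$ is a $\gamma/4$-Nash equilibrium.
2. For every $(\delta,\gamma)$-play there is an $\epsilon$-solution $\zeta$ such that
$$|\pi p^j(\tau_0+\tau)-\zeta(h\tau)|\le\epsilon\qquad\text{for all }\tau\ge0\text{ and }j=1,2.$$
3. If both averages start within $\delta$ of $\iota(z)$, then property 2 holds with no delay and with $\zeta(0)=z$.

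The *cost* of the simulation is the largest of $m$, $1/\delta$, $1/h$, $\tau_0$ and the absolute values of the entries of $\pi$.

Property 2 covers all initial conditions. Property 3 lets us select the starting point of the target system, and property 1 makes that selection compatible with the regret condition.

**Theorem 1.** *For every field $f$ and every $0<\epsilon<1$, there is a matrix game that $\epsilon$-simulates $f$ at a cost polynomial in $d$, $L$, $1/\epsilon$ and $S_f(\epsilon/25)$. Given a circuit for $f$, the game can be constructed in time polynomial in $d$, $L$, $1/\epsilon$ and the size of the circuit.*

The next corollary translates the theorem into a statement about algorithms and open sets of games.

**Corollary 1.** *Suppose $A$ $\epsilon$-simulates $f$. Let $G$ be any game, symmetric or not, whose payoffs are within $\delta/4$ of those of $A$.*

1. *Every mean-based play of $G$ has a tail that satisfies the conclusion of property 2.*
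2. *There is $\delta'>0$ such that every play of $G$ with slack $\delta'$, whose averages start within $\delta$ of $\iota(z)$, satisfies the conclusion of property 3.*

*Proof.* Passing between $G$ and $A$ changes slack and $\operatorname{Reg}$ by at most $\delta/2$. Take $\delta'\le\delta/2$ from Lemma 1, applied to $G$ and $\gamma/8$. A mean-based play eventually has slack $\delta'$, and some time later it has $\operatorname{Reg}\le\gamma/2$. From then on it is a $(\delta,\gamma)$-play of $A$.

In the second case, the initial pair is a $(\gamma/4+3\delta)$-Nash equilibrium of $A$. So $\operatorname{Reg}$, measured in $A$, never exceeds $\gamma/4+4\delta+\gamma/8\le\gamma$. ∎

For FTRL with exact feedback, the second part applies when $t_0$ is large and the initial scores are within $\delta't_0/4$ of $t_0A^j\iota(z)$. This is a neighbourhood in the full space of initial conditions. For algorithms whose slack and average regret decay at polynomial rates, the transient in the first part lasts polynomially many rounds. The single-population setting of Andrade et al. (2021) is the special case $x^1=x^2$.

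We prove Theorem 1 in two steps. A network follows the field, and a game runs the network.

**Theorem 2.** *For every field $f$ and every $0<\epsilon<1$, there are numbers $0<\rho\le h\le\epsilon/2$ and a network of weight $K$ with an odd number $M\ge3$ of units, such that $M$, $K$ and $1/\rho$ are polynomial in $d$, $L$, $1/\epsilon$ and $S_f(\epsilon/25)$. In every $\rho$-run, the vectors $z^j$ formed by the first $d$ coordinates of $v^j$ satisfy the following.*

1. *At time $\log(2/h)$, both $z^j$ are within $3h$ of a common point of $X$.*
2. *If both $z^j(0)$ are within $3h$ of $z\in X$, then there is an $\epsilon$-solution $\zeta$ with $\zeta(0)=z$ and $|z^j(\tau)-\zeta(h\tau)|\le\epsilon/2$ for all $\tau\ge0$.*

The first $d$ units store the state of the target system. Each of them copies its counterpart in the other network and adds a small multiple of an estimate of $f$. The other units compute this estimate by digitizing the state and evaluating the circuit. The state moves slowly enough for the gates to keep up.

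Digitization fails whenever a coordinate crosses a threshold, and along a trajectory this happens again and again. We therefore use many circuits with staggered thresholds. At any moment all but $d$ of them have had clean inputs for long enough to settle, so their mean output is accurate. The full proof is in Appendix A.2.

**Theorem 3.** *Consider a network of weight $K$ with an odd number $M\ge3$ of units, and let $0<\rho<1$. There are a symmetric game $A\in[-1,1]^{m\times m}$ with $m=O(M^2/\rho)$, a matrix $\Pi\in[0,M]^{M\times m}$, an affine map $I:[0,1]^M\to\Delta^m$, and tolerances $\delta\le\min\{\gamma/8,\rho/M\}$ with $1/\delta$ polynomial in $M$, $K$ and $1/\rho$, such that:*

1. *For every $v$, we have $\Pi I(v)=v$, and $(I(v),I(v))$ is a $\gamma/4$-Nash equilibrium.*
2. *For every $(\delta,\gamma)$-play there is a $\rho$-run with $|v^j(\tau)-\Pi p^j(\tau)|\le\rho$ for all $\tau\ge0$.*

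An action in this game is a pair $(g,a)$, where $g\in\mathbb Z/M\mathbb Z$ names a unit and $a\in\{0,1/k,\dots,1\}$ proposes a value for it. Let $Z$ be the cyclic Rock-Paper-Scissors matrix, with $Z_{g,g+1}=1$, $Z_{g,g-1}=-1$ and zeros elsewhere. For a small $\eta>0$, the payoffs are

$$A_{(g,a),(g',a')}=\tfrac12Z_{gg'}+\eta\Big(a\,(MW_{gg'}a'+b_g)-\tfrac12a^2\Big).\tag{3}$$

The first term forces each unit to receive about a $1/M$ share of the average play. The second term makes the best proposal for a unit approximately equal to its target.

We have no control over the order in which a learner visits the units, and the order may be correlated with the targets. An integration by parts shows that this does not matter. The full proof is in Appendix A.3.

*Proof of Theorem 1.* Apply Theorem 3 to the network and the value of $\rho$ given by Theorem 2. Let $\pi$ consist of the first $d$ rows of $\Pi$, and put $\iota(z)=I(z,0)$ and $\tau_0=\log(2/h)$. Property 1 is immediate.

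Every $(\delta,\gamma)$-play gives a $\rho$-run with $|\pi p^j-z^j|\le\rho\le\epsilon/2$. By the first part of Theorem 2, the second part applies to this run from time $\tau_0$ onwards. This proves property 2.

If both averages start within $\delta$ of $\iota(z)$, then $|z^j(0)-z|\le\rho+M\delta\le3h$. So the second part of Theorem 2 applies from time $0$, which proves property 3. Both constructions are explicit and take polynomial time. ∎

**Day-to-day play.** The system can also be displayed in the current strategies. Let each agent additionally announce a point $y$ of a uniform grid in $X$ with mesh at most $\epsilon$. Against an action whose column in $\pi$ is $w$, add $\lambda(y\cdot w-\frac12\|y\|_2^2)$ to the payoff. Choose $\lambda>0$ so that this term is at most $\delta/4$ in absolute value.

Put $\delta_1=\min\{\delta/2,\lambda\epsilon^2/4\}$. Forgetting the announcements turns a $(\delta_1,3\gamma/4)$-play of the new game into a $(\delta,\gamma)$-play of $A$. Comparing each announced coordinate with the best one on the grid gives

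$$\mathbb E_{x^j}\big(y_i-\sigma(\pi p^{\bar\jmath})_i\big)^2\le2\delta_1/\lambda+\epsilon^2/4\le\epsilon^2 .$$

So the mean announcement, which is a linear function of the current strategy $x^j$, stays within $3\epsilon$ of the $\epsilon$-solution. The proof of Corollary 1 carries over. The number of actions is multiplied by $O(1/\epsilon)^d$.

Finally, the dependence on circuit complexity in Theorem 1 cannot be avoided.

**Theorem 4.** *If a game $\epsilon$-simulates $f$ at cost $C$, and $8\sqrt{L\epsilon}<1$, then $S_f(8\sqrt{L\epsilon})$ is polynomial in $C$, $d$, $L$ and $1/\epsilon$.*

The proof, in Appendix A.4, evaluates $f$ by running one finite-precision learner in the game. Consider a family of fields whose Lipschitz constants are polynomial in $d$. By Theorems 1 and 4, it has simulations of cost $\mathrm{poly}(d,1/\epsilon)$ if and only if it has circuits of size $\mathrm{poly}(d,1/\epsilon)$.

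## 4. The Horseshoe Game and the Halting Game

Both of our examples use a field that iterates a map $F:[0,1]^n\to[0,1]^n$. The state consists of a clock $c\in[-2,2]^2\subset\mathbb C$ with modulus $r$, two registers $u,y\in[0,1]^n$, and a flag $\varphi\in[0,1]$. Writing $x_\pm=\max\{\pm x,0\}$, we set

$$\begin{aligned}
\dot c&=(1-r^2)c+\mathrm ic, & \dot y&=10\,(\operatorname{Im}c)_+\,(F(u)-y),\\
\dot\varphi&=10\,(E(c,u)-\varphi), & \dot u&=10\,(\operatorname{Im}c)_-\,(y-u).
\end{aligned}\tag{4}$$

Here $E$ takes values in $[0,1]$, and both $E$ and $F$ are $20$-Lipschitz. During one half of each revolution, $F(u)$ is written into $y$. During the other half, $y$ is copied back to $u$.

After rescaling the clock coordinates and time by absolute constants, (4) is a field whose Lipschitz constant is an absolute constant. We describe its $\epsilon$-solutions in the original coordinates. A *tick* is a time at which $c$ is real and positive. The following lemma is proved in Appendix A.5.

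**Lemma 2.** *For a sufficiently small absolute constant $\epsilon$, every $\epsilon$-solution of (4) has these properties.*

1. *Either $r<1/2$ at all times, or eventually $0.9\le r\le1.1$. The latter holds from the start if $r(0)=1$.*
2. *From then on the clock turns at an angular speed in $[0.9,1.1]$. The values $u_k$ at successive ticks satisfy $|u_{k+1}-F(u_k)|\le1/20$. Also $|u-u_k|\le1/20$ during the half-turn after tick $k$.*
3. *If $E=1$ for one unit of time, then $\varphi\ge0.9$ at its end. If $\varphi(0)=0$ and $E=0$ at all times, then $\varphi\le0.1$ at all times.*

**The horseshoe game.** An approximation to a chaotic system need not be chaotic, since it may settle on a periodic orbit. A topological argument gives actual chaos. Take $n=1$ and $E=0$. Let $F$ be piecewise linear with $F(0.1)=F(0.9)=0$ and $F(0.4)=F(0.6)=1$. Let $A$ be the game that Theorem 1 gives for (4).

**Corollary 2.** *Fix any game within $\delta/4$ of $A$, and any two FTRL algorithms with exact feedback and strongly convex regularizers. There is a line segment of initial scores with the following property. For every $\omega\in\{0,1\}^{\mathbb N}$, some point of the segment produces a play in which the $u$-coordinate of $\pi p^j$ at tick $k$ is below $1/2$ if $\omega_k=0$ and above $1/2$ if $\omega_k=1$.*

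*Proof.* Let $z$ be the point with $c=1$, $y=\varphi=0$ and $u=u_0\in[0,1]$. Use the initial scores $t_0A^j\iota(z)$, with $t_0$ so large that Corollary 1 applies. The averages depend continuously on $u_0$ over bounded times. So does $\zeta$, by the explicit formulas (8) and (11) in the appendix. The clock crosses the real axis transversally, so each $u_k$ is a continuous function of $u_0$.

Put $J_0=[0.1,0.4]$ and $J_1=[0.6,0.9]$. Suppose $u_k$ maps some closed interval of starting values onto $J_{\omega_k}$. By Lemma 2, $u_{k+1}$ takes a value at most $0.05$ and a value at least $0.95$ on that interval. Hence it maps a closed subinterval onto $J_{\omega_{k+1}}$. Any point common to these nested intervals has the required itinerary. ∎

**The halting game.** Now consider the question of whether learning converges in a given game. An instance of ROBUST CONVERGENCE consists of a symmetric game $B$ with rational payoffs in $[-1,1]$, an action $a^*$, and rational tolerances $0<\delta\le\gamma/8<1$, with $\lceil1/\delta\rceil$ written in unary. We are promised that one of two cases holds, and must decide which.

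- **Convergent.** In every $(\delta,\gamma)$-play, both averages eventually keep weight at least $0.9$ on $a^*$.
- **Non-convergent.** There is a $\gamma/2$-Nash equilibrium such that, in every $(\delta,\gamma)$-play starting within $\delta$ of it, both averages keep weight at most $0.1$ on $a^*$ forever.

**Theorem 5.** *ROBUST CONVERGENCE is PSPACE-complete. It remains PSPACE-hard under the following stronger promise.*

1. *In the convergent case, every game within $\delta/4$ of $B$ has $(a^*,a^*)$ as its only Nash equilibrium, and every mean-based play of such a game converges to it.*
2. *In the non-convergent case, the averages of the plays in question never form a $\delta$-Nash equilibrium.*

For hardness, $F$ is the transition map of a space-bounded machine that restarts periodically. The flag rises if the machine accepts, if the clock stalls, or if the register holds something other than a bit string. Raising the flag sends both agents to $a^*$. The reduction needs control of all initial conditions, which is what property 2 supplies. The full construction is in Appendix A.5.

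## 5. Discussion

We have shown that a payoff matrix alone can prescribe the long-run motion of a large class of learners. We close with three consequences and with the limits of the result.

### 5.1. Changing the Algorithm Is Not Enough

A counterexample for one algorithm invites a repair, such as a new regularizer, a smaller step size or an optimistic correction. The games of Theorem 1 are unaffected by all of these repairs, since none of them leaves the mean-based class. Read positively, the theorem lets a designer program the average behaviour of two learners without knowing which mean-based algorithms they use.

### 5.2. Implications on Hardness of Learning

Constant play at a $\delta$-Nash equilibrium is a $(\delta,\gamma)$-play. Property 2 then gives an $\epsilon$-solution that stays within $\epsilon$ of $\pi p^1$ forever, which forces $|f(\pi p^1)|\le(L+1)\epsilon$. So the reduction from approximate fixed points to approximate equilibria (Daskalakis et al., 2009; Chen et al., 2009) is the stationary case of Theorem 1.

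The non-stationary case limits what a theory of convergence can achieve. Known convergence theorems typically rest on a certificate, such as a potential function or a zero-sum structure. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of short, efficiently checkable certificates covers all robustly convergent games. Adding sufficiently small inverse-polynomial noise to the payoffs does not remove this obstacle.

### 5.3. Strange Attractors of Time Averages

Let $\Lambda$ be an attractor of $f$, for instance the Lorenz attractor. Choose $a>0$ so that the closed $a$-neighbourhood of $\Lambda$ lies in its basin. Choose $T$ so that $\Psi^s$ maps this neighbourhood into the $a/2$-neighbourhood for all $s\ge T$.

For small $\epsilon$, apply (1) on successive windows. It shows that an $\epsilon$-solution starting in the $a$-neighbourhood lies in it at all times after $T$. Hence time averages can be held near $\Lambda$, moving along its vector field, for an open set of games and initial conditions. This is compatible with vanishing regret. It is also compatible with volume preservation, because accumulated payoffs grow without bound and averaging rescales them.

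### 5.4. Limitations

The simulation is approximate: play follows an $\epsilon$-solution forever, but need not follow a single exact orbit forever. For the usual average it runs in logarithmic time. This is unavoidable, since that average moves by $O(1/t)$ per round. Both agents must be mean-based for the same averaging weights. Lemma 1 gives no bound on $\delta'$, so we do not bound the transient for learners without a regret guarantee.

Some assumption beyond low regret is needed to force motion. Two agents who know the game can simply repeat a Nash equilibrium. Our class also omits projected gradient ascent in its non-lazy form, regret matching$^+$, and swap-regret algorithms. Whether a single game of polynomial size can be universal for these as well remains open.

## A. Proofs

### A.1. Proof of Lemma 1

Given a play, let $\xi(0)$ attain the minimum defining $\operatorname{Reg}(p(0))$, and let $\dot\xi=x^1\otimes x^2-\xi$. Then $\xi(\tau)$ has marginals $p^1(\tau)$ and $p^2(\tau)$, and

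$$\tfrac{d}{d\tau}U^j(\xi)=x^j\cdot A^jx^{\bar\jmath}-U^j(\xi).\tag{5}$$

Suppose first that the slack is zero. This case is classical (Monderer et al., 1997). The function $V^j=V^j(p^{\bar\jmath}(\tau))$ is Lipschitz in $\tau$. For almost every $\tau$ and every action $a$ in the support of $x^j(\tau)$, the nonnegative function $V^j-(A^jp^{\bar\jmath})_a$ is differentiable at $\tau$ and vanishes there. Its derivative is therefore zero. Averaging over $a$ gives

$$\dot V^j=x^j\cdot A^jx^{\bar\jmath}-V^j.$$

Subtracting (5), we obtain $\operatorname{Reg}(p(\tau))\le e^{-\tau}\operatorname{Reg}(p(0))$.

We claim that, for some $\delta'>0$, every play with slack $\delta'$ satisfies

$$\operatorname{Reg}(p(s))\le e^{-s}\operatorname{Reg}(p(0))+\gamma/3\qquad\text{for }0\le s\le1.$$

If not, take counterexamples whose slack tends to zero. Along a subsequence the offending times converge, the averages converge uniformly on $[0,1]$, and the strategies converge weakly in $L^2[0,1]$. The limit is a play on $[0,1]$. The integral of the nonnegative function $V^j-x^j\cdot A^jp^{\bar\jmath}$ passes to the limit, so the limit has slack zero. Since $\operatorname{Reg}$ is continuous, this contradicts the previous paragraph.

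Apply the claim on consecutive unit intervals. The accumulated error is at most $\frac\gamma3\big(1+\frac1{1-1/e}\big)\le\gamma$. ∎

### A.2. Proof of Theorem 2

Put $\epsilon_1=\epsilon/25$ and $R=\lceil d/\epsilon_1\rceil$. Let $N\ge L/\epsilon_1$ and $F$ be the grid size and the circuit in the definition of $S_f(\epsilon_1)$.

**The network.** There are $d$ state units $z_1,\dots,z_d$ and $R$ modules. Module $r\in\{0,\dots,R-1\}$ uses the thresholds

$$\theta_{r\ell}=(\ell+r/R)/N,\qquad1\le\ell\le N-1.$$

Over all $r$ and $\ell$, these are distinct multiples of $1/(RN)$. For each $i$ and $\ell$, the module has a comparator unit with target

$$\sigma\big(\tfrac12+2RN(z_i-\theta_{r\ell})\big).$$

For $y\in\mathbb R^d$, let $n^r_i(y)$ be the number of thresholds of module $r$ below $y_i$. The point $\sigma(y)$ lies within $1/N$ of the cell $n^r(y)$. Hence

$$|F(n^r(y))-f(y)|\le\epsilon_1+L/N\le2\epsilon_1.\tag{6}$$

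The rest of the module is a NAND circuit that computes $n^r$ from the comparator bits and then evaluates $F$. A gate with inputs $a,a'$ is a unit with target $\sigma(\frac72-2a-2a')$. If both inputs are within $1/8$ of bits, this target is exactly the NAND of those bits.

The output of a module is the vector with entries $-1+\sum_\ell2^{1-\ell}o_{i\ell}$, where the $o_{i\ell}$ are now the real values of its output units. Let $\hat F(v)$ be the mean output of the $R$ modules. It is an affine function of $v$. State unit $i$ has target $\sigma(z_i+h\hat F_i(v))$.

Add an idle unit if needed to make $M$ odd. The number $M$ does not depend on $h$, and for $h\le1$ the network has weight $K=8RN$. Set

$$T=4M+\lceil\log(1/\epsilon_1)\rceil,\qquad h=\frac1{20RNT},\qquad\rho=h\epsilon_1.$$

These parameters have the stated polynomial bounds, and $Lh\le\epsilon_1$.

**Step 1: the two states agree and move slowly.** In a $\rho$-run, every module output has norm at most $1+2\rho\le2$. Define

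$$g^j=\sigma(z^j+h\hat F(v^j))-z^j,\qquad w=\tfrac12(z^1+z^2),\qquad D=z^1-z^2.$$

Then $|g^j|\le2h+\rho$. By (2), we have $\dot z^j=z^{\bar\jmath}-z^j+g^{\bar\jmath}+e^j$ with $|e^j|\le\rho$. It follows that $|\dot w|\le3h$ and $|\dot D+2D|\le6h$, so

$$|D(\tau)|\le e^{-2\tau}|D(0)|+3h(1-e^{-2\tau}).$$

Since $|D(0)|\le2$, we have $|D|\le4h$ at time $\log(2/h)$. Both $z^j$ are then within $2h+\rho\le3h$ of $\sigma(w)$. This proves the first part.

From now on, assume that both $z^j(0)$ are within $3h$ of $z\in X$. Then $|w(0)-z|\le3h$, and $|z^j-w|\le3h$ at all times.

**Step 2: most modules are correct.** Fix $\tau\ge T$. For $s\in[\tau-T,\tau]$,

$$|z^j(s)-w(\tau)|\le3h+3hT\le5hT=\frac1{4RN}.$$

Call a module *clean* if each of its thresholds is at distance at least $1/(2RN)$ from each coordinate of $w(\tau)$. A coordinate can spoil only one module, so at most $d$ modules are not clean.

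In a clean module, each comparator has a constant target throughout $[\tau-T,\tau]$, in both copies of the network. That target is the bit $\mathbf 1[w_i(\tau)>\theta_{r\ell}]$.

By (2), a unit whose target has equalled a fixed bit for a duration $s$ is within $2e^{-s}+\rho$ of that bit. For $s\ge4$ this is less than $1/8$. By induction, a gate at depth $k$ in a clean module has the correct target throughout $[\tau-T+4k,\tau]$, in both copies.

All depths are less than $M$. So at time $\tau$, each output unit of a clean module is within $2\epsilon_1+\rho\le3\epsilon_1$ of its correct bit. With (6), the output of that module is within $8\epsilon_1$ of $f(w(\tau))$. Every other module is off by at most $3$. Therefore

$$|\hat F(v^j(\tau))-f(w(\tau))|\le8\epsilon_1+3d/R\le11\epsilon_1.$$

**Step 3: the state has the right velocity.** Let $y=\sigma(z^j)$. Since $f$ points inwards and is $L$-Lipschitz, we have $-Ly_i\le f_i(y)\le L(1-y_i)$. As $hL\le1$, the point $y+hf(y)$ lies in $X$ and is fixed by $\sigma$. The map $\sigma$ is $1$-Lipschitz and $|y-z^j|\le\rho$, so

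$$|g^j-hf(z^j)|\le2\rho+h\,|\hat F(v^j)-f(z^j)|.$$

Also $|f(z^j)-f(w)|\le3Lh$. Combining these bounds with Step 2 gives, for almost every $\tau\ge T$,

$$|\dot w-hf(w)|\le3\rho+h(11\epsilon_1+6Lh)\le20h\epsilon_1.\tag{7}$$

Define

$$\zeta(s)=z+w(T+s/h)-w(T).\tag{8}$$

Then $\zeta(0)=z$, and $|\zeta(s)-w(T+s/h)|=|z-w(T)|\le5hT\le\epsilon_1/L$. So (7) gives $|\dot\zeta-f(\zeta)|\le21\epsilon_1\le\epsilon$. Finally,

$$|\zeta(h\tau)-z^j(\tau)|\le5hT+3hT+3h\le\epsilon_1\le\epsilon/2.$$

In particular $\zeta$ stays within $\epsilon$ of $X$, so it is the required $\epsilon$-solution. ∎

### A.3. Proof of Theorem 3

Use the game (3) with

$$k=\Big\lceil\frac{2M}\rho\Big\rceil,\qquad\beta=\frac{\rho}{160KM^3},\qquad\eta=\frac\beta{2MK},\qquad\gamma=8\beta,\qquad\delta=\frac\eta{8k^2}.$$

There are $m=M(k+1)$ actions. The second term of (3) is at most $\beta$ in absolute value, so all payoffs lie in $[-1,1]$.

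For $p\in\Delta^m$, define

$$\mu_g(p)=\sum_ap_{g,a},\qquad(\Pi p)_g=M\sum_aa\,p_{g,a},\qquad\theta(p)=W\Pi p+b.$$

In this notation,

$$(Ap)_{g,a}=\tfrac12(Z\mu(p))_g+\eta\big(a\,\theta_g(p)-\tfrac12a^2\big).$$

Let $I(v)$ put mass $v_g/M$ on $(g,1)$ and mass $(1-v_g)/M$ on $(g,0)$. Then $\Pi I(v)=v$. The vector $\mu(I(v))$ is uniform, so every payoff against $I(v)$ lies in $[-\beta,\beta]$. Hence $(I(v),I(v))$ is a $2\beta$-Nash equilibrium, and $2\beta=\gamma/4$. This proves the first part.

For the second part, fix a $(\delta,\gamma)$-play.

**Step 1: each unit gets an equal share of the average.** Since $Z$ is antisymmetric, $U^1(\xi)+U^2(\xi)\le2\beta$ for every $\xi$. The regret condition therefore gives

$$V^1(p^2)+V^2(p^1)\le2\beta+2\gamma=18\beta.$$

On the other hand, $V^{\bar\jmath}(p^j)\ge\frac12\max_g(Z\mu(p^j))_g-\beta$. Each of these two maxima is nonnegative, because the entries of $Z\mu$ sum to zero. Hence

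$$\mu_{g+1}(p^j)-\mu_{g-1}(p^j)\le40\beta\qquad\text{for all }g.$$

Since $M$ is odd, steps of length two connect any two units. So any two of the masses $\mu_g(p^j)$ differ by at most $40M\beta$. Writing $r^j_g=M\mu_g(p^j)-1$, we conclude that at all times

$$|r_g^j|\le\kappa:=40M^2\beta=\frac\rho{4KM}.\tag{9}$$

**Step 2: proposals are close to targets.** Fix $j$, and put $\hat a^j_g=\sigma(\theta_g(p^{\bar\jmath}))$. This number maximizes $\phi_g(a)=a\theta_g(p^{\bar\jmath})-\frac12a^2$ over $[0,1]$, and

$$\phi_g(\hat a^j_g)-\phi_g(a)\ge\tfrac12(a-\hat a^j_g)^2\qquad\text{for }a\in[0,1].$$

The best grid point loses at most $1/(8k^2)$ against $\hat a^j_g$. Indeed, either $\hat a_g^j$ is an endpoint, and so lies on the grid, or it is the unconstrained maximizer.

Replacing each action $(g,a)$ by the best action with the same $g$ gains at most $\delta$ in expectation under $x^j$. Therefore

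$$\sum_{g,a}x^j_{g,a}(a-\hat a^j_g)^2\le\frac{2\delta}\eta+\frac1{4k^2}\le\frac1{k^2}.$$

By the Cauchy-Schwarz inequality,

$$(\Pi x^j)_g=M\mu_g(x^j)\,\hat a^j_g+e^j_g,\qquad|e^j_g|\le M/k\le\rho/2.\tag{10}$$

**Step 3: the order of visits does not matter.** The current share $M\mu_g(x^j)$ can be far from $1$. However, $x^j=p^j+\dot p^j$, so

$$M\mu_g(x^j)=1+r^j_g+\dot r^j_g.$$

We remove the last two terms by defining

$$v^j_g=(\Pi p^j)_g-r^j_g\,\hat a^j_g.\tag{11}$$

This is a Lipschitz function of the two averages. By (9), $|v^j-\Pi p^j|\le\kappa\le\rho$. Since $0\le(\Pi p^j)_g\le1+r^j_g$, we also have $v^j_g\in[-\kappa,1+\kappa]$.

Differentiating (11) and using (10) gives, almost everywhere,

$$\dot v^j_g+v^j_g=(\Pi x^j)_g-(r_g^j+\dot r_g^j)\,\hat a^j_g-r^j_g\,\tfrac{d}{d\tau}\hat a^j_g=\hat a^j_g+e^j_g-r^j_g\,\tfrac{d}{d\tau}\hat a^j_g.$$

Both $\Pi x^{\bar\jmath}$ and $\Pi p^{\bar\jmath}$ lie in $[0,M]^M$. So $|\Pi\dot p^{\bar\jmath}|\le M$, and hence $|\frac d{d\tau}\hat a^j_g|\le KM$. Moreover, $|\hat a^j-\sigma(Wv^{\bar\jmath}+b)|\le K\kappa$. Altogether,

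$$\big|\dot v^j+v^j-\sigma(Wv^{\bar\jmath}+b)\big|\le\rho/2+KM\kappa+K\kappa\le\rho.$$

Thus $(v^1,v^2)$ is a $\rho$-run. ∎

### A.4. Proof of Theorem 4

We first describe a learner that needs little time and memory.

**Lemma 3.** *Let $A\in[-1,1]^{m\times m}$ with $m\ge2$. Let $0<\delta<1$, and let $\alpha\le\delta^2/(80\log m)$ be the reciprocal of a positive integer. There is a map on pairs of probability vectors with $O(\log(m/\alpha))$-bit entries, computable in time $\mathrm{poly}(m,1/\alpha)$ from a rounding of $A$, with the following property.*

*Given any $p(0)$ and any state within $\alpha$ of it, there is a play starting at $p(0)$ whose averages stay within $3\alpha$ of the successive iterates of that state. Each iterate lasts a time $-\log(1-\alpha)$. The play has slack $\delta$ and satisfies $\operatorname{Reg}(p(\tau))\le e^{-\tau}\operatorname{Reg}(p(0))+\delta$.*

*Proof.* Put $\lambda=\delta/(2\log m)$. Let $Q(p)$ be the probability vector proportional to $\exp(Ap/\lambda)$. The map $Q$ is $2/\lambda$-Lipschitz in $\ell^1$.

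In state $\hat p$, agent $j$ plays a rational strategy $x^j$ within $\delta/4$ of $Q(\hat p^{\bar\jmath})$. The next state is $(1-\alpha)\hat p+\alpha x$, rounded with error at most $\alpha^2$ for each agent. By induction, the true averages are within $\alpha$ of the state at the start of each step, and so within $3\alpha$ during the step. Since $6\alpha/\lambda\le\delta/4$, the strategy $x^j$ is always within $\delta/2$ of $Q(p^{\bar\jmath})$.

Let $\Phi^j=\lambda\log\sum_a\exp((Ap^{\bar\jmath})_a/\lambda)$. The standard bounds for this function are

$$V^j\le\Phi^j\le V^j+\delta/2,\qquad Q(p^{\bar\jmath})\cdot Ap^{\bar\jmath}\ge\Phi^j-\delta/2.$$

They show that the slack is at most $\delta$. They also give

$$\dot\Phi^j=Q(p^{\bar\jmath})\cdot A(x^{\bar\jmath}-p^{\bar\jmath})\le x^j\cdot Ax^{\bar\jmath}-\Phi^j+\delta.$$

Subtracting (5) and integrating proves the bound on $\operatorname{Reg}$. ∎

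Now suppose $A$ $\epsilon$-simulates $f$ at cost $C$. We may assume $\delta<1$. Put $s=\sqrt{\epsilon/L}$. Let $z$ be the centre of a cell of the grid for accuracy $8\sqrt{L\epsilon}$.

Run the learner of Lemma 3 from $(\iota(z),\iota(z))$ until time $s/h$, using an inverse-polynomial $\alpha\le\epsilon/(6C)$. This takes polynomially many steps. The play has $\operatorname{Reg}\le\gamma/4+\delta\le\gamma$, so property 3 applies. The final state $\hat p$ therefore satisfies $|\pi\hat p^1-\zeta(s)|\le3\epsilon/2$, for an $\epsilon$-solution with $\zeta(0)=z$.

Since $|\dot\zeta|\le2$, we have $|\zeta(s)-z-sf(z)|\le\epsilon s+Ls^2$. Hence

$$\Big|\frac{\pi\hat p^1-z}s-f(z)\Big|\le\frac{3\epsilon}{2s}+\epsilon+Ls\le\tfrac72\sqrt{L\epsilon}.$$

Within the cell, $f$ differs from $f(z)$ by at most $4\sqrt{L\epsilon}$. This leaves $\frac12\sqrt{L\epsilon}$ for rounding errors. Hard-wiring rational approximations of $A$, $\pi$ and $\iota$ gives a circuit of polynomial size. ∎

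### A.5. The Halting Game: End-to-End Construction

**Proof of Lemma 2.** An $\epsilon$-solution satisfies (4) up to errors $O(\epsilon)$, with $E$ and $F$ evaluated at the nearest point of their domains. All implied constants are absolute.

When $r\ge1/2$, we have $\dot r=r(1-r^2)+O(\epsilon)$, and the angular speed is $1+O(\epsilon)$. This proves the first part and the bound on the speed. Each later half-turn lasts at most $4$, and the integral of $|\operatorname{Im}c|$ over it is at least $1$.

During the half-turn after tick $k$, we have $u=u_k+O(\epsilon)$. So $y$ ends this half-turn within $2e^{-10}+O(\epsilon)$ of $F(u_k)$. During the next half-turn, $y$ moves by $O(\epsilon)$, and $u$ ends within $2e^{-10}+O(\epsilon)$ of $y$. This proves the second part. The third follows by integrating the equation for $\varphi$. ∎

The rest of this appendix proves Theorem 5.

**Membership in PSPACE.** Use the finite map of Lemma 3 for the game $B$, with an inverse-polynomial $\alpha\le1/100$. In the convergent case, every initial state gives a play with a tail that is a $(\delta,\gamma)$-play. So every orbit reaches a state in which agent 1 has weight above $1/2$ on $a^*$.

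In the non-convergent case, start from a rounding of the promised $\gamma/2$-Nash equilibrium. Lemma 3 gives a $(\delta,\gamma)$-play, so this orbit never reaches such a state. States have polynomially many bits, so all orbits can be checked in polynomial space.

**From a machine to a map.** Fix a polynomial-space machine and an input. A *state* is a string in $\{0,1\}^n$ that encodes a configuration and a counter. The range of the counter exceeds the number of configurations.

Define a map $\mathrm{next}$ on states as follows. If the counter is at its maximum, reset to the initial configuration with counter zero. Otherwise increment the counter and advance the machine one step, leaving halted or invalid configurations unchanged.

Call a state *live* if its configuration is not accepting. If the machine accepts, every orbit of $\mathrm{next}$ reaches a state that is not live. If it rejects, the orbit of the initial state is live forever.

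**From the map to a field.** Let $[u]$ be a vertex of $[0,1]^n$ nearest to $u$. Let $D(u)$ be the distance from $u$ to the set of live states, capped at $1/2$. It equals $|u-[u]|$ if $[u]$ is live, and $1/2$ otherwise. In (4), take

$$F(u)=\sigma\big(5-10\,|u-[u]|\big)\,\mathrm{next}([u]),$$

$$E(c,u)=\max\big\{\sigma(3-4r),\ \sigma(2\operatorname{Im}c)\,\sigma(12D(u)-3)\big\}.$$

The scalar factor in $F$ vanishes wherever $[u]$ is ambiguous. Both functions are $20$-Lipschitz and can be evaluated in polynomial time.

*If the machine accepts, every $\epsilon$-solution has $\varphi\ge0.9$ at some time.* If $r<1/2$ forever, then $E=1$ forever and Lemma 2 applies. Otherwise the clock eventually runs as in Lemma 2. Suppose that $D(u_k)\le0.4$ at all subsequent ticks. Then $[u_{k+1}]=\mathrm{next}([u_k])$ and all these states are live, which is impossible. So $D(u_k)>0.4$ at some tick. During the next half-turn $D(u)\ge1/3$, and $\operatorname{Im}c\ge1/2$ for more than one unit of time. Hence $E=1$ for that long, and Lemma 2 applies again.

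*If the machine rejects, there is a point $z_0$ from which every $\epsilon$-solution has $\varphi\le0.1$ and $r\ge0.9$ forever.* Take $c=1$ and $\varphi=0$, with both registers holding the initial state. By induction, $u_k$ is within $1/20$ of the $k$th state of the live orbit. So $D(u)\le1/10$ whenever $\operatorname{Im}c>0$, and $E=0$ at all times.

**From the field to a game.** Let $A$ be the game that Theorem 1 gives for this field, with tolerances $(\delta,\gamma)$. We may assume $\epsilon,h,\delta\le1/100$. Let $w\in[0,M]^m$ be the row of $\pi$ that reads the flag, and fix an action $a_0$ of $A$.

An action of the new game is a triple $(a,\ell,q)$, where $a$ is an action of $A$ and $\ell,q\in\{0,1\}$. The bit $\ell$ records that the flag has been seen, and the bit $q$ ends the simulation. The payoffs are

$$B_{(a,\ell,q),(a',\ell',q')}=A_{aa'}+4q'\,\mathbf 1[a=a_0]+\lambda\Big(\ell\,\big(w_{a'}-\tfrac12+16\ell'\big)+q\,\big(\ell'-\tfrac12\big)\Big).$$

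Set

$$\lambda=\frac\delta{8(M+17)},\qquad\vartheta=\frac\delta{100},\qquad\delta_1=\frac{\lambda\vartheta}4,\qquad\gamma_1=\frac{3\gamma}4,\qquad a^*=(a_0,1,1).$$

The instance is $(B,a^*,\delta_1,\gamma_1)$. At the end we divide the payoffs and both tolerances by $6$, to bring the payoffs into $[-1,1]$.

Consider a $(\delta_1,\gamma_1)$-play of $B$. Let $\ell^j$, $q^j$ and $\varphi^j\ge0$ be the means of $\ell$, $q$ and $w_a$ under the average $p^j$. We use three observations.

**(a) Each bit follows its incentive.** For agent $j$, the gains from setting $\ell=1$ and from setting $q=1$ are, respectively,

$$\lambda\big(\varphi^{\bar\jmath}-\tfrac12+16\ell^{\bar\jmath}\big)\qquad\text{and}\qquad\lambda\big(\ell^{\bar\jmath}-\tfrac12\big).$$

If a gain is at least $\lambda/4$ in absolute value, then $x^j$ gives the worse value of that bit probability at most $\vartheta$.

**(b) While $q^1,q^2\le2\vartheta$, the first components form a $(\delta,\gamma)$-play of $A$.** The last term of $B$ is at most $\delta/8$ in absolute value. The middle term contributes between $0$ and $8\vartheta$ to each expected payoff involved. So the projected play has slack at most $\delta_1+\delta/4+8\vartheta\le\delta$. Its $\operatorname{Reg}$ is at most $\gamma_1+\delta/4+8\vartheta\le\gamma-\delta$.

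If this holds only on a bounded interval, Lemma 3 extends the projected play to a $(\delta,\gamma)$-play on $[0,\infty)$. Hence Definition 2 still applies on that interval.

**(c) If some $\ell^j$ ever reaches $1/4$, both averages eventually keep weight at least $0.9$ on $a^*$.** Say $\ell^1(\tau)\ge1/4$. Then $\ell^1\ge1/(4e)>1/16$ on $[\tau,\tau+1]$. By (a), we get $\ell^2(\tau+1)\ge(1-\vartheta)(1-1/e)>1/16$.

While both means exceed $1/16$, (a) gives $\dot\ell^j\ge1-\vartheta-\ell^j$. So both stay above $1/16$ and have lower limit at least $1-\vartheta$. By (a) again, both $q^j$ then have lower limit at least $1-\vartheta$.

Once $q^{\bar\jmath}\ge3/4$, the component $a_0$ beats every other first component by at least $1$. So the weight on $a^*$ has lower limit at least $1-3\vartheta>0.9$.

**If the machine accepts, the instance is convergent.** Suppose that both $\ell^j$ stay below $1/4$ forever. By (a), eventually both $q^j\le2\vartheta$. By (b), the projected play then follows an $\epsilon$-solution, whose flag reaches $0.9$ at some time.

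For the next unit of the play's time, both $\varphi^j\ge0.9-2h-\epsilon\ge3/4$. By (a), both $\ell^j$ then rise above $1/4$, which is a contradiction. So (c) applies, and the instance is convergent.

For the stronger promise, consider a game within $\delta_1/4$ of $B$. By Lemma 1, every mean-based play of it has a tail that is a $(\delta_1,\gamma_1)$-play of $B$. Against any average with weight at least $0.9$ on $a^*$, the action $a^*$ beats all others by at least $\lambda/4$ in $B$. It therefore beats them by a fixed positive margin in the perturbed game. As the slack vanishes, the play converges to $(a^*,a^*)$. Applying this to constant play at a Nash equilibrium shows that there is no other equilibrium.

**If the machine rejects, the instance is non-convergent.** Let $p$ be the strategy $\iota(z_0)$ with both bits zero. Then $(p,p)$ is a $(\gamma/4+\delta/4)$-Nash equilibrium of $B$, and $\gamma/4+\delta/4\le\gamma_1/2$.

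Take a $(\delta_1,\gamma_1)$-play starting within $\delta_1$ of it. Initially all four means $\ell^j,q^j$ are at most $\vartheta$. Suppose there is a first time at which one of them reaches $2\vartheta$. Up to that time, (b) and property 3 give $\varphi^j\le0.1+\epsilon$, so both gains in (a) are at most $-\lambda/4$. Hence all four means stay at most $\vartheta$, which is a contradiction. The weight on $a^*$ is therefore at most $2\vartheta\le0.1$ forever.

Finally, suppose that at some time the averages form a $\delta_1$-Nash equilibrium of $B$. By the estimates in (b), their projections $\tilde p^1,\tilde p^2$ form a $\delta$-Nash equilibrium of $A$. Apply property 2 to constant play at this pair. It gives an $\epsilon$-solution that stays within $\epsilon$ of $\pi\tilde p^1$ forever. But the clock at $\pi\tilde p^1$ has modulus at least $0.9-O(\epsilon)$, so by Lemma 2 this solution must keep winding around the origin. This contradiction proves the stronger promise and completes the proof of Theorem 5. ∎
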